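# Sample Splitting Stabilizes Alternating Minimization for Noisy Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for alternating least squares (ALS) in matrix completion are usually proved for a variant that spends a fresh batch of entries on every update. This sample splitting is commonly regarded as a convenience for the proof. We ask whether it changes the noise that the algorithm can withstand, and show that it does. With splitting, unregularized ALS recovers an incoherent rank-$k$ matrix $M$ from entries of $M+N$ whenever the noise, measured in Frobenius norm on the full matrix and on each rescaled batch, is below a constant multiple of the $k$th singular value. No entrywise bound on $N$ is needed, and the iterates need not stay incoherent. The mean squared error in this regime is at most $(1+\gamma)\|N\|_F^2$ for any fixed $\gamma>0$, up to a geometrically decaying term, and the constant $1$ is optimal. For well conditioned matrices each round uses $O(kn\log n)$ entries. Without splitting the guarantee is false. At sampling rate $p$, a fixed noise matrix of relative size $O(\sqrt p)$ sends ALS to infinity, even in rank one and from the true factor. For a second noise matrix of vanishing relative size, every iterate is a worse estimate than zero.

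## 1 Introduction

In noisy matrix completion we observe $\widetilde M=M+N$ on a random set $\Omega$ of positions, and we wish to estimate the rank-$k$ matrix $M\in\mathbb R^{m\times n}$. A widely used method is ALS, which minimizes
$$\|P_\Omega(UV^\top-\widetilde M)\|_F^2$$
over $V\in\mathbb R^{n\times k}$ and over $U\in\mathbb R^{m\times k}$ in turn. Here $P_\Omega$ sets the entries outside $\Omega$ to zero. We call this method *standard ALS*. Most of the theory concerns a modification, ALSM, in which each update uses its own independent batch of entries [15].

Gunasekar, Acharya, Gaur and Ghosh [11] gave the first guarantee for ALSM under noise. Two features of their paper prompt ours. First, their abstract speaks of noise of bounded Frobenius norm, while their theorem also bounds every entry of $N$, in order to keep the iterates incoherent. Second, they describe the splitting as a device for the analysis that practice can do without. Is ALS stable when the noise is small only in Frobenius norm, and does the answer depend on the splitting?

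We show that ALSM is stable, with the best possible constant, and that standard ALS is not. Concentrated noise creates a few very large rows in the current factor. On a fresh sample, least squares limits the influence of these rows by itself, and the error they pass on contracts by a factor of about $1/2$. On a reused sample, a large row corrupts exactly the columns against which it is fitted next, and this feedback can be unstable.

Section 1.1 fixes notation and Section 2 reviews earlier work. Section 3 gives the algorithm and the two theorems, and compares them with known results. They are proved in Sections 4 and 5, with the lemmata proved in the Appendix. Section 6 concludes.

### 1.1 Notations and Preliminaries

We write $X_j$ for the $j$th column of $X$ and $X^{(i)}$ for its $i$th row, both as column vectors. The pseudoinverse is $X^+$ and the largest absolute entry is $X_{\max}$. An unmarked norm is Euclidean or spectral. The letters $C,c$ denote positive absolute constants that may change between occurrences.

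Assume $m\le n$. Let $M=U^*\Sigma V^{*\top}$ be the compact SVD, with singular values $\sigma_1\ge\dots\ge\sigma_k>0$ and $\kappa=\sigma_1/\sigma_k$. Put
$$P_U^\perp=I-U^*U^{*\top},\qquad P_V^\perp=I-V^*V^{*\top},\qquad N_\perp=P_U^\perp NP_V^\perp .$$
A *$p$-sample* of a set contains each element independently with probability $p$.

**Definition 1 (Incoherence).** $M$ is $\mu$-incoherent if $\|U^{*(i)}\|\le\mu\sqrt{k/m}$ and $\|V^{*(j)}\|\le\mu\sqrt{k/n}$ for all $i,j$. All these row norms are then at most $\rho_0:=\mu\sqrt{k/m}$.

**Definition 2 (Mixed norm).** For $\rho>0$, let $\|A\|_{(\rho)}=\max\{\|A\|,\ \rho^{-1}\max_i\|A^{(i)}\|\}$.

**Definition 3 (Representation).** A pair $(A,B)$ of $m\times k$ matrices *represents* $\widehat U\in\mathbb R^{m\times k}$ if $U^{*\top}A=U^{*\top}B=0$ and $\widehat U$ has the same column span as $U^*\Sigma+A+B$. For right factors, replace $U^*$ by $V^*$.

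## 2 Related Work

Jain, Netrapalli and Sanghavi [15] analyzed ALSM without noise, and [11] extended their analysis to entrywise bounded noise. Hardt [12] and Hardt and Wootters [13] improved the sample complexity by modifying the iteration. Their noise models restrict the rows and entries of $N$. Further variants appear in [8, 10]. These analyses all keep the iterates incoherent, either by proof or by smoothing and truncation steps. Sample splitting has generally been treated as a drawback to be removed [7, 19]. We know of no earlier result in which it provably helps ALS.

For arbitrary noise of bounded Frobenius norm, Candès and Plan [3] proved stability of nuclear norm minimization, with an amplification factor of order $\sqrt n$. Kelner, Li, Liu, Sidford and Tian [16] reduced this to about $k^{1.5}$ with a new algorithm that uses $nk^{2+o(1)}$ entries, up to logarithms. This is the best result we know in that noise model. For exact observations, Cai, Lu and You [2] and Hariri [14] recently obtained nonconvex methods, different from ALS, whose sample complexity is linear in $k$.

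Nonconvex completion methods were already known to fail on particular instances. Dai, Milenkovic and Kerman [6] describe barriers that obstruct local search, and our second example uses a barrier of this kind. Tanner, Thompson and Vary [20] give ill-posed examples with specially placed missing entries, and observe divergence numerically. In our examples the sample is uniform and the noise is fixed before it is drawn.

We borrow several ideas. Trimming rows and columns before an SVD is used in [16, 17]. Norms like that of Definition 2 appear in [2]. Our regression lemma is in the spirit of [5], which isolates the few rows of high leverage, and of [18], which bounds sample Gram matrices from below without boundedness assumptions. The description of rank-one ALS as repeated averaging is due to Gamarnik and Misra [9].

## 3 Main Result

We use independent batches $\Omega_0,\dots,\Omega_{2T}$, where $\Omega_t$ is a $p_t$-sample of $[m]\times[n]$. They can be generated from one $p$-sample whenever $p\ge\sum_tp_t$. To do so, thin it to rate $1-\prod_t(1-p_t)$, and give each remaining entry independent Bernoulli$(p_t)$ labels, conditioned on not all being zero.

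### 3.1 Noise Model

The noise $N$ is any fixed matrix. We measure it by
$$\nu_t=p_t^{-1/2}\|P_{\Omega_t}N\|_F,\qquad \nu=\max\{\|N\|_F,\nu_0,\dots,\nu_{2T}\}.$$
Since $\mathbb E\nu_t^2=\|N\|_F^2$, Markov's inequality gives $\Pr(\nu>s)\le(2T+1)\|N\|_F^2/s^2$ for $s\ge\|N\|_F$. At the sampling rates of Theorem 1, Fact 1 of Appendix A also gives
$$\nu\le\|N\|_F+\tfrac12\sqrt m\,N_{\max}\tag{1}$$
with probability at least $1-(2T+1)n^{-30}$.

### 3.2 Algorithm

**Algorithm 1 (ALSM).** The input consists of the batches, the rank $k$, and a number $L$ with $\sigma_1\rho_0\le L\le2\sigma_1\rho_0$.

1. *Trimming.* Simultaneously set to zero all rows and columns of $P_{\Omega_0}\widetilde M$ whose norm exceeds $4L\sqrt{p_0}$. Divide by $p_0$ and call the result $Y$.
2. *Clipping.* Let $\widetilde V$ contain the top $k$ right singular vectors of $Y$. Among matrices whose rows have norm at most $L$, let $\widehat U^0$ be one closest to $Y\widetilde V$ in spectral norm.
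3. For $t=1,\dots,T$, compute
$$\widehat V^t=\arg\min_V\|P_{\Omega_{2t-1}}(\widehat U^{t-1}V^\top-\widetilde M)\|_F,\qquad \widehat U^t=\arg\min_U\|P_{\Omega_{2t}}(U(\widehat V^{t})^\top-\widetilde M)\|_F .$$
4. Output $\widehat M=\widehat U^T(\widehat V^T)^\top$.

The loop is that of [11, 15], with no regularization or clipping. Only the initialization differs. Step 2 is a convex program in $mk$ variables. Standard ALS is the same loop with every batch replaced by the whole sample.

### 3.3 Result

**Theorem 1 (Fresh samples).** *Let $M$ be $\mu$-incoherent of rank $k$, and let $N$ be arbitrary. Let $0<\gamma\le1$ and $T\ge1$, and suppose*
$$p_0,p_1\ge C\,\frac{\kappa^2\mu^2k\log n}{\gamma^4m},\qquad p_t\ge C\,\frac{\mu^2k\log n}{\gamma^2m}\quad(t\ge2).$$
*There is an event $\mathcal H$ of probability at least $1-(2T+1)n^{-10}$ such that, on $\mathcal E=\mathcal H\cap\{\nu\le c\gamma\sigma_k\}$, all least squares updates are unique and*
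$$\|\widehat M-M\|_F\le3\nu+2^{-T}\sqrt k\,\sigma_k .\tag{2}$$
*Moreover,*
$$\mathbb E\big[\|\widehat M-M\|_F^2\,\mathbf 1_{\mathcal E}\big]\le(1+\gamma)\|N\|_F^2-\tfrac13\|N_\perp\|_F^2+4^{-T}k\sigma_k^2 .\tag{3}$$
*The same holds if the loop is started at $\widehat U^0=U^*$, and then the last term of (2) can be dropped.*

For fixed $\gamma$, additive accuracy $\epsilon$ therefore takes
$$O\big(\mu^2kn\log n\,(\kappa^2+\log(k\sigma_k/\epsilon))\big)$$
entries. By (1), the noise condition holds with high probability if $\|N\|_F$ and $\sqrt mN_{\max}$ are small multiples of $\gamma\sigma_k$. With no entrywise bound at all, it holds with probability $0.99$ if $\|N\|_F\le c\gamma\sigma_k/\sqrt T$.

No estimator can improve the leading constant in (3). The instances $M=(1\pm s)M_0$, $N=\mp sM_0$ produce the same data, and the two squared errors of any estimate average at least $\|N\|_F^2$.

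**Theorem 2 (Reused samples).** *Let $n$ be even and $C\log^3n\le pn\le n/(C\log^2n)$. Let $M$ be the $n\times n$ matrix whose first $n/2$ columns are all ones and whose other columns are zero, so that $k=1$ and $\mu=\sqrt2$. Let $X_t$ be the estimate after $t$ rounds of standard ALS on a $p$-sample, started at $U^*$. For each statement below there is a fixed $N$, supported on one row, for which it holds with probability at least $1-n^{-10}$.*

*(a) $\|N\|_F\le\sqrt{5p}\,\|M\|_F$, and for all $t\ge25\log n$,*
$$\|X_t-M\|_F\ge c\sqrt t\,\|N\|_F .$$

*(b) $p\sqrt n\le\|N\|_F/\|M\|_F\le2p\sqrt n$, and for all $t\ge1$,*
$$\|X_t-M\|_F\ge c\Big(\sqrt{\frac{pn}{\log n}}+\frac t{pn}\Big)\|N\|_F .$$

**Corollary 1 (Separation).** *Take either instance of Theorem 2, with $p\le c/\sqrt n$ in case (b). Let $1\le T\le cpn/\log n$, split the same sample into batches of rate $p/(2T+1)$, and run the loop of ALSM from the same starting point. Then $\|\widehat M-M\|_F\le6\|N\|_F$ with probability at least $1-n^{-8}$.*

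*Proof.* Both noise matrices, which are defined in Section 5, satisfy $N_{\max}^2\le2\|N\|_F^2/n$. Hence (1) gives $\nu\le2\|N\|_F$, which is a small multiple of $\sigma_1=\|M\|_F$. Apply (2) with $\gamma=1$. □

For example, take $p=n^{-0.6}$ in (b). Then ALSM has relative error $O(n^{-0.1})$, while every iterate of standard ALS has relative error $\Omega(n^{0.1}/\sqrt{\log n})$. So the failure cannot be avoided by choosing which round to output.

### 3.4 Comparison with Similar Results

The table treats $\mu$, $\kappa$ and $\gamma$ as constants, and omits logarithms and additive terms that decay with $T$.

| | Noise condition | Entries | Frobenius error |
|---|---|---|---|
| ALSM [11], worst case model | $N_{\max}\lesssim\sigma_k/(nk)$ | $k^7n$ | $k^{1.5}\sqrt{mn}\,N_{\max}$ |
| Kelner et al. [16] | none | $k^{2+o(1)}n$ | $k^{1.5+o(1)}\lVert N\rVert_F$ |
| ALSM, Theorem 1 | $\lVert N\rVert_F\lesssim\sigma_k$ | $kn$ | $(1+\gamma)\lVert N\rVert_F$, in the sense of (3) |

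In the entrywise model of [11], (1) and (2) give root mean square error $4N_{\max}$ in place of $40\mu\kappa^2k^{1.5}N_{\max}$. This holds whenever $N_{\max}\le c\sigma_k/\sqrt{mn}$.

Compared with [16], Theorem 1 removes the dependence on the rank from the error and a factor $k$ from the sample size. On the other hand, [16] needs no condition on the singular values.

Our bounds concern worst case noise. For independent centered noise, bounds in terms of $\|P_\Omega N\|/p$, as in [11, 17], can be much smaller than $\|N\|_F$.

## 4 Proof of Theorem 1

Rescale so that $\sigma_k=1$, and let $\delta$ be a sufficiently small absolute multiple of $\gamma$. The constants $C$ below do not depend on $\delta$. The noise condition will be $\nu\le\delta/100$. We may assume $\|N\|_F\le\delta/100$, since otherwise $\mathcal E$ is empty.

We represent each iterate by a pair $(A,B)$. The part $A$ carries the initialization error and is small in the mixed norm. The part $B$ carries the noise. It is small in Frobenius norm but may be concentrated on a single row.

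Section 4.1 treats the starting point. Section 4.2 states the effect of one update and deduces Theorem 1. Section 4.3 proves the one-update statement.

### 4.1 Initialization

**Lemma 1.** *With probability at least $1-n^{-10}$,*
$$\|Y-M\|\le\|N\|_F+\nu_0+CL\sqrt{\log n/p_0}.$$

The proof is in Appendix B.1.

**Theorem 3 (Starting point).** *If the conclusion of Lemma 1 holds and $\nu_0\le\delta/100$, then $\widehat U^0$ is represented by a pair $(A,0)$ with $\|A\|_{(\rho_1)}\le\delta$, where $\rho_1=9\kappa\rho_0/\delta$.*

*Proof.* The choice of $p_0$ gives $\eta:=\|Y-M\|\le\delta/10$. The matrix $M\widetilde V$ is feasible in Step 2. Hence $D=\widehat U^0-M\widetilde V$ has $\|D\|\le2\eta$, and its rows have norm at most $2L$. Also,
$$\|V^{*\top}(I-\widetilde V\widetilde V^\top)\|\le\|M(I-\widetilde V\widetilde V^\top)\|\le\eta+\sigma_{k+1}(Y)\le2\eta .$$
So the singular values of $V^{*\top}\widetilde V$ are at least $\sqrt{1-4\eta^2}$, and $\Lambda=V^{*\top}\widetilde V+\Sigma^{-1}U^{*\top}D$ satisfies $\|\Lambda^{-1}\|\le2$.

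We have $\widehat U^0\Lambda^{-1}=U^*\Sigma+A$ with $A=P_U^\perp D\Lambda^{-1}$. Finally $\|A\|\le4\eta$, and the rows of $A$ have norm at most $2(2L+2\eta\rho_0)\le9\kappa\rho_0$. □

### 4.2 Convergence of ALS Minimization

Let $(A,B)$ represent a fixed $\widehat U$, and let $\widehat V$ be its least squares update on a $p$-sample $\Omega$. Assume, for a large absolute constant $C_1$, that
$$\rho\ge\rho_0,\qquad a:=\|A\|_{(\rho)}\le\delta,\qquad b:=\|B\|_F\le\delta,\qquad p\ge C_1\delta^{-2}\rho^2\log n .\tag{4}$$
Put
$$\nu_\Omega=p^{-1/2}\|P_\Omega N\|_F,\qquad \bar B=P_U^\perp NV^*,\qquad \bar B'=P_V^\perp N^\top U^*,\qquad f=\|B-\bar B\|_F .$$

**Theorem 4 (One update).** *Under (4), there is an event $\mathcal H'$ of probability at least $1-n^{-10}$ with the following property. On $\mathcal E'=\mathcal H'\cap\{\nu_\Omega\le\delta\}$, the update $\widehat V$ is unique and is represented by a pair $(A',B')$. For a random variable $e\ge0$,*
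$$\|A'\|_{(\rho_0)}\le0.6a,\qquad\max\{\|B'\|_F,e\}\le(\tfrac12+C\delta)b+(1+C\delta)\nu_\Omega,\tag{5}$$
$$\|\widehat U\widehat V^\top-M\|_F\le(1+2\delta)\sqrt{b^2+e^2}+2\sqrt k\,a .\tag{6}$$
*Furthermore, with $\psi=\frac14(f^2+\|N_\perp\|_F^2)+C\delta(f^2+\|N\|_F^2)$,*
$$\begin{aligned}\mathbb E[\|B'-\bar B'\|_F^2\mathbf 1_{\mathcal E'}]&\le\psi,\\ \mathbb E[\|B'\|_F^2\mathbf 1_{\mathcal E'}]&\le\|\bar B'\|_F^2+\psi,\\ \mathbb E[e^2\mathbf 1_{\mathcal E'}]&\le\|N^\top U^*\|_F^2+\psi.\end{aligned}\tag{7}$$
*The transposed statement holds for an update of the left factor.*

**Proof of Theorem 1.** Number the updates $s=1,\dots,2T$, so that update $s$ uses $\Omega_s$. Let $a_s,b_s,f_s$ refer to the pair produced by update $s$, and let $e_s$ be the variable $e$ of that update. The index $0$ refers to Theorem 3.

Let $\mathcal E_s$ be the event that $\nu_0,\dots,\nu_s\le\delta/100$ and that the high-probability events of Lemma 1 and of the first $s$ updates all occur. On $\mathcal E_{s-1}$, we apply Theorem 4 conditionally on the earlier batches. We take $\rho=\rho_1$ for $s=1$ and $\rho=\rho_0$ afterwards. Since $b_0=0$, induction using (5) shows that on $\mathcal E_s$,
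$$a_s\le0.6^s\delta,\qquad\max\{b_s,e_s\}\le(2+C\delta)\max_{r\le s}\nu_r\le\delta .$$
Thus (4) persists.

Let $\mathcal H$ be the event that Lemma 1 succeeds and that, for each $s$, the high-probability event of update $s$ occurs whenever $\mathcal E_{s-1}$ does. It has the stated probability, and $\mathcal E=\mathcal E_{2T}$. On this event, (6) gives
$$\|\widehat M-M\|_F\le(1+2\delta)\sqrt{b_{2T-1}^2+e_{2T}^2}+4\delta\sqrt k\,2^{-T}.\tag{8}$$
The first term is at most $(2\sqrt2+C\delta)\nu\le3\nu$, which proves (2). If $\widehat U^0=U^*$, then every $a_s$ is zero and the second term is absent.

For (3), put $\phi_s=\mathbb E[f_s^2\mathbf 1_{\mathcal E_s}]$. Then $\phi_0\le\|N\|_F^2$, and (7) gives
$$\phi_s\le\psi_s:=\tfrac14(\phi_{s-1}+\|N_\perp\|_F^2)+C\delta(\phi_{s-1}+\|N\|_F^2).$$
A first induction gives $\phi_s\le\|N\|_F^2$ for all $s$. A second then gives
$$\psi_s\le\tfrac13\|N_\perp\|_F^2+(C\delta+4^{-s})\|N\|_F^2 .$$
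Apply the second bound of (7) to update $2T-1$, and the transposed third bound to update $2T$:
$$\mathbb E[(b_{2T-1}^2+e_{2T}^2)\mathbf 1_{\mathcal E}]\le\|U^{*\top}NP_V^\perp\|_F^2+\|NV^*\|_F^2+\psi_{2T-1}+\psi_{2T}.$$
The first two terms sum to $\|N\|_F^2-\|N_\perp\|_F^2$. Now square (8), using $(x+y)^2\le(1+\delta)x^2+2y^2/\delta$ and $\|N\|_F\le\delta$. The left side of (3) is at most
$$(1+C\delta)\|N\|_F^2-\tfrac13\|N_\perp\|_F^2+C\delta k4^{-T}.$$
This proves (3) when $C\delta\le\gamma$. □

### 4.3 Proof of Theorem 4

A change of basis in $\widehat U$ changes neither the span of $\widehat V$ nor the product $\widehat U\widehat V^\top$. So we may replace $\widehat U$ by
$$U=U^*+\Delta,\qquad\Delta=(A+B)\Sigma^{-1},\qquad\|\Delta\|\le2\delta .$$
For a $p$-sample $S$ of $[m]$, let $X_S$ be $p^{-1/2}X$ with the rows outside $S$ set to zero. Then $\mathbb E[X_S^\top Y_S]=X^\top Y$ for fixed $X,Y$.

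The next lemma takes the place of incoherence of $U$.

**Lemma 2 (Regression on a coherent factor).** *Under (4), there is an event $\mathcal G$, determined by $S$ and of probability at least $1-2n^{-30}$, on which $U_S$ has full column rank and the following hold.*

*(i) $\|U_S^+\|\le1+C\delta$, and for every vector $y$,*
$$\|U_S^+y\|\le2\|U_S^{*\top}y\|+(\tfrac12+C\delta)\|y\| .$$

*(ii) $\|U_S^+A_S\|\le(\frac12+C\delta)a$.*

*In addition:*

*(iii) $\mathbb E[\|U_S^+A_S\|^2\mathbf 1_{\mathcal G}]\le C\delta^2a^2$.*

*(iv) For every fixed $r\in\mathbb R^m$, the vector $\zeta=(U_S^+r_S-U^{*\top}r)\mathbf 1_{\mathcal G}$ satisfies*
$$\mathbb E\|\zeta\|^2\le\tfrac14\|P_U^\perp r\|^2+C\delta\|r\|^2,\qquad\mathbb E\|\zeta\|\le C\delta\|r\| .$$

The proof is in Appendix B.2. It needs $S$ to be independent of $U$, which is what the splitting provides.

Let $S_j$ be the set of rows observed in column $j$, and let $\mathcal G_j$ be the corresponding event. The sets $S_j$ are independent and identically distributed. Put $R=N-BV^{*\top}$, so that $\widetilde M=U\Sigma V^{*\top}-AV^{*\top}+R$. On $\bigcap_j\mathcal G_j$ the update is unique and equals
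$$\widehat V=V^*\Sigma+E_A+E_B,\qquad E_A^{(j)}=-U_{S_j}^+A_{S_j}V^{*(j)},\qquad E_B^{(j)}=U_{S_j}^+(R_j)_{S_j}.$$
Set $e=\|E_B\|_F$. The event $\mathcal H'$ is the intersection of all the $\mathcal G_j$ with the two concentration events used below.

*The term $E_A$.* By (ii), its rows have norm at most $(\frac12+C\delta)a\rho_0$. So the matrices $E_A^{(j)}E_A^{(j)\top}\mathbf 1_{\mathcal G_j}$, which are independent, have norm at most $a^2\rho_0^2$. Since $\sum_jV^{*(j)}V^{*(j)\top}=I$, their means sum to
$$\mathbb E[(U_S^+A_S)(U_S^+A_S)^\top\mathbf 1_{\mathcal G}].$$
By (iii), this has norm at most $C\delta^2a^2$. Condition (4) implies $\rho_0^2\log n\le\delta^2$. Hence Fact 1 gives $\|E_A\|\le C\delta a$.

*The term $E_B$.* Let $P_{\mathcal T}X=X-P_U^\perp XP_V^\perp$. The image under $P_{\mathcal T}$ of each matrix unit has squared Frobenius norm at most $2\rho_0^2$. Fact 1 therefore gives the familiar estimate (cf. [4])
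$$\|P_{\mathcal T}(p^{-1}P_\Omega-I)P_{\mathcal T}\|\le\delta .$$
The matrix $X=BV^{*\top}$ satisfies $P_{\mathcal T}X=X$ and $U^{*\top}X=0$. Consequently
$$\sum_j\|(X_j)_{S_j}\|^2\le(1+\delta)b^2,\qquad\sum_j\|U_{S_j}^{*\top}(X_j)_{S_j}\|^2=\|U^{*\top}(p^{-1}P_\Omega X-X)\|_F^2\le\delta^2b^2 .$$
Apply the first bound of (i) to the columns of $N$ and the second to the columns of $X$. This gives
$$e\le(1+C\delta)\nu_\Omega+(\tfrac12+C\delta)b .$$

*The new pair.* On $\mathcal E'$, the matrix $\Lambda=I+\Sigma^{-1}V^{*\top}(E_A+E_B)$ satisfies $\|\Lambda^{-1}-I\|\le C\delta$. We have $\widehat V\Lambda^{-1}=V^*\Sigma+A'+B'$, where
$$A'=P_V^\perp E_A\Lambda^{-1},\qquad B'=P_V^\perp E_B\Lambda^{-1}.$$
Applying $P_V^\perp$ moves each row of $E_A$ by at most $\rho_0\|E_A\|\le C\delta a\rho_0$. This proves (5). Next,
$$U\widehat V^\top-M=(BV^{*\top}+U^*E_B^\top)+\Delta E_B^\top+(AV^{*\top}+UE_A^\top).$$
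The two matrices in the first bracket are orthogonal, so that bracket has Frobenius norm $\sqrt{b^2+e^2}$. The other two terms have Frobenius norm at most $2\delta e$ and $2\sqrt k\,a$. This proves (6).

*Second moments.* We have $U^{*\top}R=U^{*\top}N$ and $P_U^\perp R=(\bar B-B)V^{*\top}+N_\perp$. Hence
$$\|P_U^\perp R\|_F^2=f^2+\|N_\perp\|_F^2,\qquad\|R\|_F^2\le f^2+\|N\|_F^2 .$$
Let $\Xi$ be the matrix whose $j$th row is the vector $\zeta$ of (iv), for $r=R_j$ and $S=S_j$. Then $\mathbb E\|\Xi\|_F^2\le\psi$ and $\|\mathbb E\Xi\|_F\le C\delta\|R\|_F$. After enlarging the constant in $\psi$, every fixed $X$ with $\|X\|_F\le\|N\|_F$ satisfies
$$\mathbb E\|X+\Xi\|_F^2\le\|X\|_F^2+\psi .$$
On $\mathcal E'$ we have $E_B=N^\top U^*+\Xi$ and $B'=P_V^\perp(\bar B'+\Xi)\Lambda^{-1}$. In particular,
$$\|B'-\bar B'\|_F\le(1+C\delta)\|\Xi\|_F+C\delta\|N\|_F .$$
Taking $X=0$, $X=\bar B'$ and $X=N^\top U^*$ gives the three bounds in (7), after one more enlargement of the constant.

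The argument used only that the rows of $U^*$ and $V^*$ have norm at most $\rho_0$ and that both dimensions are at most $n$. It therefore applies to the transpose. □

## 5 Proof of Theorem 2

### 5.1 The Instances

Put $d=pn$, $\ell=\lceil\log n\rceil$, $\eta=p+(\log n)/d$ and $\tau=C_2\sqrt{(\log n)/d}$, where $C_2$ is a large absolute constant. By taking the constant in Theorem 2 large, we may assume that $n$ is large, that $\tau\le0.01$, and that $\eta\ell^2$ is smaller than any prescribed constant.

Let $J_1$ be the first $n/2$ columns and $J_0$ the rest. The noise changes only row 1:

- In case (a), $\widetilde M_{1j}=0$ on $J_1$ and $\widetilde M_{1j}=2\sqrt d$ on $J_0$. Thus $\|N\|_F^2=n(4d+1)/2$.
- In case (b), $\widetilde M_{1j}=-h$ on $J_1$ and $\widetilde M_{1j}=0$ on $J_0$, where $h=(1+2\tau)d$. Thus $\|N\|_F^2=n(h+1)^2/2$.

Since $\|M\|_F^2=n^2/2$, these norms are as claimed.

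Call the rows $i\ge2$ *ordinary*. Let $K$ be the set of columns observed in row 1, and put $K_0=K\cap J_0$, $K_1=K\cap J_1$ and $J=J_1\setminus K$. Let $W$ be the transition matrix of the following walk on the ordinary rows: choose a uniform observed column in $J$, and then a uniform observed row of that column.

**Lemma 3.** *With probability at least $1-n^{-10}$, the following all hold.*

*(i) $|K_0|$ and $|K_1|$ are within $1\%$ of $d/2$.*

*(ii) Every column has between $(1-\tau)d$ and $(1+\tau)d$ observed ordinary entries.*

*(iii) Every ordinary row has within $1\%$ of $d/2$ observations in $J$, and at most $C\eta d$ in $K$.*

*(iv) Every entry of $W^\ell$ is at least $1/(2n)$.*

The proof is in Appendix B.3. We work on this event from now on.

One round of standard ALS maps a left factor $x$ to a right factor $y$, and then to a new left factor $x'$. Its estimate is $x'y^\top$. The iteration is homogeneous, so we start from the all-ones vector and describe each round in the scale where $\max_{i\ge2}x_i=1$.

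Let $s_j$ and $q_j$ be the sums of $x_i$ and of $x_i^2$ over the ordinary rows observed in column $j$. Then
$$y_j=\frac{s_j}{q_j}\quad(j\in J),\qquad y_j=\frac{s_j\mathbf 1_{j\in J_1}+\widetilde M_{1j}x_1}{q_j+x_1^2}\quad(j\in K),\qquad x_1'=\frac{\sum_{j\in K}\widetilde M_{1j}y_j}{\sum_{j\in K}y_j^2},\tag{9}$$
and $y_j=0$ for all other $j$. Define
$$\beta=\max\Big\{\max_{j\in K_1}|y_j|,\ \max_{j\in K}y_j^2\Big\}.$$

**Lemma 4.** *Suppose that $\beta\le7$ in each of the first $t$ rounds. Then after each of these rounds the ordinary entries of the left factor are positive, and the ratio of the largest to the smallest is at most $e^{1/\ell}$. In each of these rounds $\max_{i\ge2}x_i'\le e^{C\eta\beta}$. If $y_j\le0$ on $K_1$, then $\max_{i\ge2}x_i'\le1$.*

The proof is in Appendix B.4.

### 5.2 Divergence

We verify $\beta\le7$ round by round. By Lemma 4, we may assume that $0.9\le x_i\le1$ for all ordinary $i$ at the start of the current round. Then $s_j,q_j\in[0.8d,1.01d]$.

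Also $y_j\ge1$ on $J$, and $|J|\ge0.49n$. So whenever $x_1'\ge1$, row 1 alone gives
$$\|x'y^\top-M\|_F\ge0.7\sqrt n\,(x_1'-1).\tag{10}$$

**Case (a).** Put $w=x_1^2/d$. Then $q_j+x_1^2$ lies between $0.8d(1+w)$ and $1.01d(1+w)$, and (9) gives $\beta\le7/(1+w)$. It also gives
$$\frac{x_1'}{x_1}-1=\frac{\sum_{j\in K_0}4dq_j/(q_j+x_1^2)^2-\sum_{j\in K_1}s_j^2/(q_j+x_1^2)^2}{\sum_{j\in K}y_j^2}.$$
In units of $d/2$, the first sum in the numerator is at least $3.1/(1+w)^2$. The second is at most $1.7/(1+w)^2$, and the denominator is at most $7/(1+w)$. Therefore $x_1'/x_1\ge1+0.2/(1+w)$. By Lemma 4, the value of $w$ in the next round satisfies
$$w'\ge w\Big(1+\frac{0.2}{1+w}\Big)^2e^{-C\eta/(1+w)}\ge w\Big(1+\frac{0.2}{1+w}\Big).$$

Initially $w=1/d\ge1/n$. It grows by a factor of at least $1.1$ per round until it reaches $1$, which takes at most $\lceil11\log n\rceil$ rounds. After that it gains at least $0.1$ per round. Hence $w\ge t/20$ at the start of any round $t\ge25\log n$. Substituting $x_1'\ge\sqrt{dw}$ in (10) proves (a).

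**Case (b).** Here $y_j=0$ on $K_0$. Whenever $y_j<0$ throughout $K_1$, (9) gives
$$x_1'\ge\frac{h}{\max_{j\in K_1}|y_j|}.$$
In that situation Lemma 4 shows that rescaling for the next round cannot decrease $x_1'$.

In the first round, $x_1=1$ and $s_j=q_j\in[(1-\tau)d,(1+\tau)d]$. Thus $-4\tau\le y_j<0$ on $K_1$. It follows that $\beta\le1$ and $x_1'\ge d/(4\tau)\ge d$.

In a later round with $x_1\ge d$, we have $y_j<0$ on $K_1$ and
$$|y_j|\le\frac{hx_1-0.8d}{x_1^2}\le2 .$$
So $\beta\le4$, and
$$x_1'\ge\frac{hx_1^2}{hx_1-0.8d}\ge x_1+\frac{0.8d}{h}\ge x_1+\frac12 .$$
By induction, $x_1'\ge d/(4\tau)+(t-1)/2$ in round $t$. Together with (10) and $\|N\|_F\le d\sqrt n$, this proves (b). □

## 6 Conclusion

Sample splitting changes the stability of ALS. With fresh batches, the unregularized updates withstand concentrated noise of constant size relative to $\sigma_k$. They attain the optimal worst case mean squared error from a number of entries linear in the rank, up to logarithms. With reused samples, the same updates can diverge under noise of relative size $O(\sqrt p)$.

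Several questions remain. We have not shown that $\sqrt p$ is the exact tolerance of standard ALS. Theorem 2 starts from the true factor, and it does not rule out a guarantee for standard ALS that combines a specially chosen start with early stopping. Finally, we do not know whether the condition on $\sigma_k$ in Theorem 1 can be removed without changing the updates.

## Appendix A

We use two standard inequalities. Each holds with probability at least $1-n^{-30}$.

**Fact 1 (Matrix Bernstein [21]).** Let $X_i$ be independent positive semidefinite matrices of dimension at most $n^2$, possibly scalars. If $\|X_i\|\le s$ and $\|\sum_i\mathbb EX_i\|\le\lambda$, then
$$\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|\le C\big(\sqrt{\lambda s\log n}+s\log n\big).$$

**Fact 2 ([1], Corollary 3.12 and Remark 3.13, applied to the symmetric dilation).** Let $X$ have at most $n$ rows and at most $n$ columns, with independent centered entries bounded by $s$. If the variances in every row and every column sum to at most $v^2$, then $\|X\|\le C(v+s\sqrt{\log n})$.

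## Appendix B

### B.1 Proof of Lemma 1

Write $p=p_0$, $\Omega=\Omega_0$ and $\theta=4L\sqrt p$. Let $I$ and $J$ be the rows and columns that survive trimming. A subscript $I\times J$ means that all other entries are set to zero.

The rows and columns of $M$ have norm at most $L$, and $M_{\max}\le L\rho_0\le\theta/2$. By Fact 1, every row and column of $P_\Omega M$ has norm at most $\theta/2$. A trimmed row therefore has norm greater than $\theta/2$ in $P_\Omega N$. So at most $\nu_0^2/(4L^2)$ rows are trimmed, and likewise for columns. Hence
$$\|M-M_{I\times J}\|_F\le\nu_0 .$$

Let $Q$ be $\widetilde M$ with the entries of absolute value above $\theta$ set to zero. At such an entry, $|N_{ij}|>\theta/2\ge|M_{ij}|$. Thus $\|Q-M\|_F\le\|N\|_F$. A surviving row contains no observed entry above $\theta$, so $Y=p^{-1}(P_\Omega Q)_{I\times J}$.

For a large constant $C_0$, define the deterministic set
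$$I_0=\{i:p\|Q^{(i)}\|^2\le C_0\theta^2\log n\},$$
and define $J_0$ similarly for columns. If $i\notin I_0$, Fact 1 gives $\|(P_\Omega Q)^{(i)}\|^2\ge\frac12p\|Q^{(i)}\|^2>\theta^2$, so row $i$ is trimmed. Hence $I\subseteq I_0$, and similarly $J\subseteq J_0$.

By Fact 2,
$$\|(P_\Omega Q-pQ)_{I_0\times J_0}\|\le C\theta\sqrt{\log n}.$$
Passing to a submatrix does not increase the spectral norm. Therefore $\|Y-Q_{I\times J}\|\le CL\sqrt{\log n/p}$. Adding the three bounds proves the lemma. The union bound involves at most $4n+1$ events. □

### B.2 Proof of Lemma 2

Call row $i$ *heavy* if $\|B^{(i)}\|>\rho$, and let $\Pi$ be the coordinate projection onto the heavy rows. There are at most $\delta^2/\rho^2$ of them. Hence $\|\Pi U^*\|_F\le\delta$ and $\|\Pi A\|_F\le\delta^2$.

Write $\Delta=F+Z$, where
$$Z=\Pi U,\qquad F=(I-\Pi)\Delta-\Pi U^* .$$
Then $\|Z\|_F\le3\delta$ and $\|F\|\le3\delta$, and the rows of $F$ have norm at most $2\rho$. The matrices $U^*+F$ and $Z$ are supported on disjoint sets of rows.

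Apply Fact 1 to the sampled Gram matrices of $[\,U^*,\ A/a\,]$ and of $F$, reading $A/a$ as zero if $a=0$. By (4), the event
$$\mathcal G=\big\{\|U_S^{*\top}U_S^*-I\|\le\delta,\ \ \|U_S^{*\top}A_S\|\le\delta a,\ \ \|A_S\|\le(1+\delta)a,\ \ \|F_S\|\le4\delta\big\}$$
has probability at least $1-2n^{-30}$. We impose no condition on $Z_S$. We use only that $z=\|Z_S\|$ satisfies $\mathbb Ez^2\le\|Z\|_F^2\le9\delta^2$.

On $\mathcal G$, the disjoint supports give
$$G:=U_S^\top U_S=G_0+D,\qquad G_0=I+Z_S^\top Z_S,\qquad\|D\|\le C\delta .$$
Thus $G^{-1}=(I+G_0^{-1}D)^{-1}G_0^{-1}$, and $\|U_S^+\|^2=\|G^{-1}\|\le1+C\delta$.

The singular values of $G_0^{-1}Z_S^\top$ are the numbers $s/(1+s^2)$, where $s$ ranges over the singular values of $Z_S$. Each is at most $\min\{\frac12,z\}$, however large the heavy rows are. Since $U_S^+=G^{-1}(U_S^*+F_S+Z_S)^\top$, we obtain
$$\|U_S^+y\|\le2\|U_S^{*\top}y\|+\big(\min\{\tfrac12,z\}+C\delta\big)\|y\| .\tag{11}$$
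This proves (i). It also gives $\|U_S^+A_S\|\le(\min\{\frac12,z\}+C\delta)a$, which proves (ii) and (iii).

For (iv), write $r=U^*x+w$ with $w=P_U^\perp r$. On $\mathcal G$,
$$U_S^+U_S^*x-x=-U_S^+\Delta_Sx,$$
and this vector has norm at most $C(\delta+z)\|x\|$. By (11),
$$\|\zeta\|\le C(\delta+z)\|x\|+2\|U_S^{*\top}w_S\|+C\delta\|w_S\|+\min\{\tfrac12,z\}\|w_S\| .$$
We have $\mathbb E\|w_S\|^2=\|w\|^2$. Because $U^{*\top}w=0$, we also have
$$\mathbb E\|U_S^{*\top}w_S\|^2\le p^{-1}\sum_iw_i^2\|U^{*(i)}\|^2\le\delta^2\|w\|^2 .$$
So the first three terms have $L^2$ norm at most $C\delta\|r\|$. The last term has $L^2$ norm at most $\frac12\|w\|$. By Cauchy–Schwarz, its mean is at most $3\delta\|w\|$. Both bounds in (iv) follow. □

### B.3 Proof of Lemma 3

Parts (i) and (ii) follow from Fact 1. Now condition on $K$, which is independent of the ordinary rows. An ordinary row has on average $(1-O(p))d/2$ observations in $J$ and at most $2pd$ in $K$. Fact 1 gives (iii).

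Let $\Gamma$ be the $0/1$ observation matrix on the ordinary rows and the columns $J$. Its mean has rank one, so Fact 2 gives $\sigma_2(\Gamma)\le C\sqrt d$. Let $D_r$ and $D_c$ be its diagonal matrices of row and column sums. Then
$$W=D_r^{-1}\Gamma D_c^{-1}\Gamma^\top,\qquad D_r^{1/2}WD_r^{-1/2}=\widehat\Gamma\widehat\Gamma^\top,\qquad\widehat\Gamma=D_r^{-1/2}\Gamma D_c^{-1/2}.$$
Hence all eigenvalues of $W$ except the top one lie in $[0,C/d]\subseteq[0,e^{-2}]$.

The stationary law $\pi$ is proportional to the row sums, so $\pi_i\ge0.98/n$. The spectral decomposition gives
$$|(W^\ell)_{ii'}-\pi_{i'}|\le\sqrt{\pi_{i'}/\pi_i}\;e^{-2\ell}\le2/n^2,$$
which proves (iv). □

### B.4 Proof of Lemma 4

Consider only the ordinary rows, and let $\omega=\log(\max_ix_i/\min_ix_i)$. Write $i\sim j$ if $(i,j)$ is observed. Suppose that a round starts with positive entries and $\omega\le1/\ell$. Define
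$$\widetilde x_i=\frac{\sum_{j\in J,\,j\sim i}y_j}{\sum_{j\in J,\,j\sim i}y_j^2}.$$
Both sums are at least $0.49d$. To obtain $x_i'$, one adds the observed terms from $K_1$ to the numerator and those from $K$ to the denominator. By Lemma 3(iii),
$$|\log(x_i'/\widetilde x_i)|\le C\eta\beta .\tag{12}$$
If $y_j\le0$ on $K_1$, then also $x_i'\le\widetilde x_i$.

The number $\widetilde x_i$ is an average of the values $1/y_j$, with weights proportional to $y_j^2$. In turn, $1/y_j=q_j/s_j$ is an average of the values $x_{i'}$ with $i'\sim j$, with weights proportional to $x_{i'}$. Thus $\widetilde x=Qx$ for a stochastic matrix $Q$ that satisfies $Q\ge e^{-3\omega}W$ entrywise. In particular $\widetilde x_i\le1$, which gives both claims about $\max_ix_i'$.

It remains to bound $\omega$. For this we omit the rescaling between rounds, which affects neither $\omega$, $Q$ nor (12). Divide the rounds into blocks of length $\ell$, and suppose that a block starts with $\omega\le1/(2\ell)$. This holds for the first block, where $\omega=0$.

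Since $\eta\ell^2$ is small, the bounds (12) sum to at most $0.002/\ell$ over the block. Averaging does not increase $\omega$, so $\omega\le1/\ell$ throughout the block.

At the end of a full block, the factor agrees entrywise, within a factor $e^{\pm0.002/\ell}$, with the result of applying the $\ell$ matrices $Q$ alone. By Lemma 3(iv), their product is a stochastic matrix whose entries are at least $e^{-3}/(2n)$. This product does not decrease $\min_ix_i$, and it multiplies $\max_ix_i-\min_ix_i$ by at most $0.99$. So the block ends with
$$\omega\le\log\big(1+0.99(e^{1/(2\ell)}-1)\big)+\frac{0.004}{\ell}\le\frac1{2\ell}.$$
Induction over the blocks completes the proof. □
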